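# A CRITICAL CONTRAST FOR EDGE PRESERVATION IN HALF-LINEAR REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Concave potentials of the gradient are used in image restoration because they are expected to keep edges sharp. We determine how wide a restored edge actually is. The setting is the denoising model with the isotropic forward-difference gradient, a strictly concave potential $\phi$ whose slope decreases from $1$ to $0$, and a noise-free straight edge on a large grid. Every orientation has a critical contrast. Above it, the width of the edge in a global minimizer stays bounded as the fidelity parameter $\lambda$ tends to zero. Below it, the width grows like $\lambda^{-1/3}$. The critical contrast is positive exactly when $t-\phi(t)=O(t^3)$ and the edge avoids three lattice directions. In that case the iterates of the half-linear algorithm also dissolve sufficiently faint edges. If instead $t-\phi(t)\sim ct^2$, faint edges outside the three directions approach, for small $\lambda$, a logistic profile whose width we compute. The proofs rest on a Fisher information inequality for the discrete total variation, with asymptotically optimal constant.

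*2020 Mathematics Subject Classification.* 68U10, 94A08, 49J45, 90C26.

*Key words and phrases.* Nonconvex regularization, edge preservation, discrete total variation, critical contrast, Fisher information.

## 1. Introduction

A restoration method should remove oscillations from an image $f$ without smearing its contours. A standard approach is to minimize

$$J(u)=\sum_{1\le i,j\le N}\phi(|(\nabla u)_{i,j}|)+\frac\lambda2\|u-f\|^2,\tag{1}$$

where $\nabla$ is the forward-difference gradient and $|\cdot|$ is the Euclidean norm. The choice $\phi(t)=t$ gives the total variation model [10]. A concave potential charges less for one large step than for several small ones, and for this reason it is regarded as favoring sharp edges [5, 7, 8].

The usual justification is a lower bound on the nonzero differences of minimizers. See Nikolova [7], Chen, Ng and Zhang [2] and, for the isotropic gradient, [8, 15]. Coll, Duran and Sbert [3] introduced the half-linear regularization, which minimizes (1) through a sequence of weighted total variation problems. They also stated a lower bound for a class of potentials that, unlike the class in [8], contains

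$$\phi_1(t)=\frac{t}{\sqrt{1+t^2}}.$$

Their bound depends on $\|f\|$ and, through a constant in its proof, on the minimizer, so it does not determine the width of an edge. They make two further observations from experiments. Edges stay neat when $\lambda$ is very small [3, Section 5.3]. On the other hand, $\phi_1$ smooths slight variations more than their other potentials, possibly because $\phi_1''(0)=0$ [3, Section 5.1].

This leads to the question of the present paper: *which edges keep a bounded width as $\lambda\to0$, and is $\phi_1$ really different?* A formal computation suggests the answer. Across an edge of contrast $h$ and normal $\nu$, a slowly varying profile of slope $\psi^2$ costs about

$$h+\int\Big(2\kappa^2\psi'^2-\big(\psi^2-\phi(\psi^2)\big)\Big)\,dt,\qquad \kappa=\kappa(\nu)=\tfrac12|\nu_1\nu_2(\nu_1-\nu_2)|,\tag{2}$$

per unit length, where $\int\psi^2=h$. The integral is the energy of a focusing nonlinear Schrödinger equation, with the contrast as mass. The equation is cubic when $-\infty<\phi''(0)<0$, and then has ground states of every mass. For $\phi_1$ it is quintic, which is the mass-critical case [12, 13]; see [14] for mass thresholds on lattices. The difficulty is to obtain lower bounds for all two-dimensional images. These need not be monotone, slowly varying or invariant along the edge, and no convexity is available to symmetrize them.

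The closest earlier work concerns $\phi(t)=t$, for which the blurring of one diagonal is well known [4]. For that orientation, Caillaud and Chambolle [1] reduced the convex problem to one dimension and proved that its energy error has order $2/3$ in the mesh size. Our exponent $1/3$ comes from the same balance of terms. For nonconvex energies of Perona–Malik type, the fine structure of minimizers has been described in one dimension [6, 9]. We know of no earlier result on the width of oblique edges for concave potentials of finite slope.

Our contributions, all for noise-free straight edges, are the following.

- We bound the Fisher information of the smoothed gradient modulus by the excess of the discrete total variation, with the constant predicted by (2) (Theorem 3.1).
- We prove that a critical contrast separates bounded width from width $\lambda^{-1/3}$, and we characterize when it is positive. For $\phi_1$ it lies between a fixed positive multiple of $\kappa$ and $\pi\kappa$ (Theorem 4.1).
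- When $t-\phi(t)\sim ct^2$ and $\kappa>0$, we find the cost, width and profile of faint edges for small $\lambda$ (Theorem 4.2).
- When $t-\phi(t)=O(t^3)$ and $\kappa>0$, we show that the algorithm of [3] dissolves sufficiently faint edges at a geometric rate, until the width reaches order $\lambda^{-1/3}$ (Theorem 5.1).

Section 2 formulates the problem and Section 3 proves the main inequality. Sections 4 and 5 treat the minimizers and the algorithm. The longer technical proofs are given in two appendices.

## 2. The straight edge problem

Let $\Omega=\{1,\dots,N\}^2$. We write $D_lu(x)=u(x+e_l)-u(x)$ and $\nabla=(D_1,D_2)$. On $\Omega$, differences that leave the grid are set to zero, as in [3]. A *row* is a set of pixels $x=(i,j)$ with $j$ fixed, and $R(u)=\sum\phi(|\nabla u|)$ is the regularization term.

### 2.1. Assumptions on the potential function and the data

We assume throughout:

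**(H1)** $\phi:[0,\infty)\to[0,\infty)$ is $C^1$, increasing and strictly concave, with $\phi(0)=0$.

**(H2)** $\phi'(0)=1$ and $\phi'(t)\to0$ as $t\to\infty$.

This covers assumptions (A1)–(A5) of [3]. The scaling parameter $\alpha$ and the slope $M=\phi'(0)$ used there disappear when $u,f,\phi,\lambda$ are replaced by $u/\alpha,f/\alpha,\phi/M,\lambda\alpha^2/M$. Put

$$g(t)=t-\phi(t),\qquad \Gamma=\sup_{t>0}\frac{g(t)}{t^3}\in(0,\infty].$$

The function $g$ is convex and increasing, and $g(t)=o(t)$ at zero. Also, $\Gamma<\infty$ if and only if $g(t)=O(t^3)$ at zero.

| Potential | Leading term of $g$ at $0$ | $\Gamma$ |
|---|---|---|
| $\phi_1=t/\sqrt{1+t^2}$ | $t^3/2$ | $1/2$ |
| $\phi_2=t/(1+t)$ | $t^2$ | $\infty$ |
| $\phi_3=\ln(1+t)$ | $t^2/2$ | $\infty$ |
| $\phi_4=((1+t)^\gamma-1)/\gamma$, $0<\gamma<1$ | $(1-\gamma)t^2/2$ | $\infty$ |

TABLE 1. The potentials of [3], normalized.

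Fix a contrast $h>0$ and a unit vector $\nu$, and let $\bar x$ be the center of $\Omega$. The datum $f$ equals $h$ where $\nu\cdot(x-\bar x)>0$, equals $0$ where this quantity is negative, and takes either value on the line itself.

We have $\kappa(\nu)=0$ only for normals parallel to $(1,0)$, $(0,1)$ or $(1,1)$. Using transposition and $u\mapsto h-u$, we assume $\nu_1\ge|\nu_2|$. Then $f(i,j)=h\mathbf 1_{i>m_j}$ for integers $m_j$ satisfying

$$|m_{j+n}-m_j+n\nu_2/\nu_1|\le1.$$

The edge has length $L_N=N/\nu_1$. We define its *width* in an image $u$ by

$$W(u)=\frac{h^2L_N}{\sum|\nabla u|^2}.$$

A linear ramp spread over a large distance $w$ has width close to $w$.

### 2.2. Periodic edges and the cost of an edge

A *periodic edge* of contrast $h$ is a function $v:\mathbb Z^2\to[0,h]$ with a period $(m,n)$, where $n\ge1$ and $|m|\le2n$, whose rows equal $0$ far to the left and $h$ far to the right. Its length and normal are

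$$L=\sqrt{m^2+n^2},\qquad \mu=(n,-m)/L.$$

Sums of periodic quantities are taken over $n$ consecutive rows, and are invariant under translations. Telescoping gives $\sum\nabla v=hL\mu$. Thus, with $r=|\nabla v|$,

$$E:=\sum r-hL=\sum(r-\mu\cdot\nabla v)\ge0,\qquad R(v)=hL+E-\sum g(r).\tag{3}$$

We call $E$ the *excess*.

A *block* of height $n$ is a periodic edge with $|m+n\nu_2/\nu_1|\le1$, one of whose rows is a sharp step from $0$ to $h$. For blocks, $\mu\to\nu$ and $\nu_1L/n\to1$ as $n\to\infty$. The cost of an edge per unit length is

$$\sigma(h,\nu)=\liminf_{n\to\infty}\frac{\nu_1}n\inf\{R(v):v\text{ is a block of height }n\text{ and contrast }h\}.$$

We say that $u$ is a *restoration* if it is a global minimizer either of $J$, or of $\sum\omega|\nabla u|+\frac\lambda2\|u-f\|^2$ for some weight with $\phi'(\sqrt2h)\le\omega\le1$. The next three lemmas are proved in Appendix A.

**Lemma 2.1.** *Every restoration satisfies $0\le u\le h$ and $\sum|\nabla u|\le3hN/\phi'(\sqrt2h)$. There is a block $v$ of height $N-1$ such that*

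$$\sum_\Omega\Phi(|\nabla u|)=\sum\Phi(|\nabla v|)+o(N),\qquad \sum_{j=1}^N\max_{1\le i\le N}|u-v|(i,j)=o(N),$$

*and $\sum_{\mathbb Z\times\{1,\dots,N\}}(v-f)^2\le\|u-f\|^2$. Here $\Phi$ is any function with $\Phi(0)=0$ and $\Phi(t)/t$ bounded on $(0,\sqrt2h]$. For fixed $\phi,h,\nu,\lambda,\Phi$, the errors are uniform over all restorations.*

**Lemma 2.2.** *If $u_N:\Omega\to[0,h]$ and $\|u_N-f\|^2=O(N)$, then $\liminf_N R(u_N)/L_N\ge\sigma(h,\nu)$. Moreover,*

$$\lim_{\lambda\to0}\limsup_{N\to\infty}\frac{\min J}{L_N}=\sigma(h,\nu).$$

A *profile* is a smooth function $\psi$, positive on a bounded open interval and zero elsewhere, with $\int\psi^2=1$.

**Lemma 2.3.** *Let $\psi$ be a profile, $0<\delta\le1$, and $z(x)=h\int_{-\infty}^{\delta\nu\cdot(x-\bar x)}\psi^2$. Then $\|z-f\|^2\le Ch^2L_N/\delta$ and*

$$\limsup_{N\to\infty}\frac1{L_N}\sum|\nabla z|\le h+h\delta^2\Big(2\kappa^2\int\psi'^2+o_\delta\Big),$$

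$$\liminf_{N\to\infty}\frac1{L_N}\sum g(|\nabla z|)\ge\frac1\delta\int g\big(h\delta(\psi^2-o_\delta)_+\big)\,dt.$$

*Here $C$ and the function $o_\delta\ge0$ depend only on $\psi$ and $\nu$, and $o_\delta\to0$ as $\delta\to0$.*

## 3. Rigidity of the discrete gradient

In the continuum, every monotone profile has zero excess. On the grid, zero excess means $\nabla v=r\mu$, and hence $\mu_1D_2r=\mu_2D_1r$. When $\kappa(\mu)>0$, this three-point relation is a discrete heat equation, with time running along the edge. It dissipates entropy, which is incompatible with periodicity.

We make this quantitative by testing with a logarithm, as in de Bruijn's identity [11]. To keep the logarithm under control, we first convolve with the probability kernel $K$ on $\mathbb Z^2$ proportional to $e^{-\varepsilon(|x_1|+|x_2|)}$.

**Theorem 3.1.** *There are absolute constants $\varepsilon_0,C>0$ such that, for every periodic edge and every $0<\varepsilon\le\varepsilon_0$, the function $\rho=K*r$ satisfies*

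$$\kappa(\mu)^2\sum\frac{|\nabla\rho|^2}\rho\le2(1+C\varepsilon)E.\tag{4}$$

*The same inequality holds with $|D_1\rho|/\mu_1$ in place of $|\nabla\rho|$.*

*Proof.* Write $\|a\|_\rho^2=\sum\rho|a|^2$ and define

$$\tilde v=K*v,\qquad b=\frac{\nabla\rho}\rho,\qquad \xi=\nabla\tilde v-\rho\mu,\qquad \zeta=K*|\nabla v-r\mu|.$$

We have $|\xi|\le\zeta$ and $|\nabla v-r\mu|^2=2r(r-\mu\cdot\nabla v)$. The Cauchy–Schwarz inequality gives $\zeta^2\le2\rho\,K*(r-\mu\cdot\nabla v)$, so

$$\sum\frac{|\xi|^2}\rho\le\sum\frac{\zeta^2}\rho\le2E.\tag{5}$$

Since $|D_lK|\le2\varepsilon K$, we also have $|b_l|\le2\varepsilon$ and $|D_l\xi|\le2\varepsilon\zeta$. Along each row, $\rho$ and $\zeta$ decay exponentially and $|\log\rho|$ grows at most linearly. All sums below therefore converge absolutely.

The identity $D_2D_1\tilde v=D_1D_2\tilde v$ reads

$$\mu_1D_2\rho-\mu_2D_1\rho=D_1\xi_2-D_2\xi_1.\tag{6}$$

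Put $q=\mu_2/\mu_1\in[-2,2]$, $w=b_2-qb_1$ and $B=\|b_1\|_\rho/\mu_1$. Note that $\mu_1\ge1/\sqrt5$ and $b=(b_1/\mu_1)\mu+(0,w)$. By (5) and (6),

$$\big|\|b\|_\rho-B\big|\le\|w\|_\rho\le C\varepsilon\sqrt E.\tag{7}$$

Let $H(t)=(1+t)\log(1+t)-t$. Summing by parts and using $\sum\rho b_l=0$, we find

$$\sum(D_l\rho)\log\rho=-\sum\rho(1+b_l)\log(1+b_l)=-\sum\rho H(b_l).$$

Multiplying (6) by $\log\rho$ and summing thus gives

$$\mu_1\sum\rho\big(qH(b_1)-H(b_2)\big)=\sum\big(\xi_1(x+e_2)\log(1+b_2)-\xi_2(x+e_1)\log(1+b_1)\big).\tag{8}$$

By (5) and $\rho(x+e_l)\le(1+2\varepsilon)\rho(x)$, the right side has modulus at most $(1+C\varepsilon)\sqrt{2E}\,\|b\|_\rho$.

On the left side we replace $H(b_2)$ by $H(qb_1)$. Since $|H(b_2)-H(qb_1)|\le C|w||b|$, the error is at most $C\varepsilon\sqrt E\,\|b\|_\rho$. The function $F(t)=qH(t)-H(qt)$ satisfies

$$F(0)=F'(0)=0,\qquad F''(t)=\frac{q(1-q)}{(1+t)(1+qt)}.$$

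For $|t|\le2\varepsilon$ it therefore has constant sign, and $|F(t)|\ge\frac12(1-C\varepsilon)|q(1-q)|t^2$. As $\kappa(\mu)=\frac12\mu_1^3|q(1-q)|$, we deduce from (8) that

$$\kappa(\mu)B^2\le(1+C\varepsilon)\sqrt{2E}\,\|b\|_\rho.$$

By (7), $B^2\ge\|b\|_\rho^2-C\varepsilon\sqrt E\,\|b\|_\rho$. Since $\kappa\le1$, it follows that $\kappa(\mu)\|b\|_\rho\le(1+C\varepsilon)\sqrt{2E}$, which gives (4). A second use of (7) gives the same bound for $B$. ∎

The constant $2$ in (4) is asymptotically attained in every direction with $\kappa>0$; see Step 3 of Appendix B. The next consequence involves no smoothing.

**Corollary 3.2.** *There is an absolute constant $C_*$ such that every periodic edge of contrast $h$ satisfies*

$$\kappa(\mu)^2\sum|\nabla v|^3\le C_*h^2\Big(\sum|\nabla v|-hL\Big).\tag{9}$$

*Proof.* Take $\varepsilon=\varepsilon_0$. From $\mu_1\rho=D_1\tilde v-\xi_1$ and summation by parts,

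$$\mu_1\sum\rho^3=-\sum\tilde v(x+e_1)D_1(\rho^2)-\sum\rho^2\xi_1.$$

We have $0\le\tilde v\le h$, $\rho\le\sqrt2h$ and $|D_1(\rho^2)|\le3\rho^2|b_1|$. Hence, by (5),

$$\mu_1\sum\rho^3\le h\Big(\sum\rho^3\Big)^{1/2}\big(3\|b_1\|_\rho+2\sqrt E\big).$$

Now apply (4) and the pointwise bound $r\le\rho/K(0)$. ∎

## 4. Properties of the minimizers

### 4.1. The critical contrast

In this subsection and in Section 5, constants may depend on $\phi,h,\nu$, but not on $\lambda$ or $N$. The phrase *for small $\lambda$ and large $N$* means for $0<\lambda<\lambda_0$ and $N\ge N_0(\lambda)$.

**Theorem 4.1.** *Let (H1)–(H2) hold. For every direction $\nu$ there is $h_c\in[0,\infty)$ with the following properties.*

i) *If $0<h<h_c$, then $\sigma(h,\nu)=h$. For small $\lambda$ and large $N$, every global minimizer of $J$ satisfies*

$$C^{-1}\lambda^{-1/3}\le W(u)\le C\lambda^{-1/3},$$

*and the same bounds hold for $\|u-f\|^2/L_N$.*

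ii) *If $h>h_c$, then $\sigma(h,\nu)<h$. For small $\lambda$ and large $N$, every global minimizer satisfies $W(u)\le C$.*

iii) *We have $h_c>0$ if and only if $\kappa>0$ and $\Gamma<\infty$. In that case $h_c\ge\kappa/\sqrt{C_*\Gamma}$. If $g(t)/t^3\to c\in(0,\infty)$ as $t\to0$, then $h_c\le\pi\kappa/\sqrt{2c}$.*

*Proof.* By Lemmas 2.2 and 2.3, every profile satisfies

$$\sigma(h,\nu)\le h+h\delta^2\Big(2\kappa^2\int\psi'^2+o_\delta\Big)-\frac1\delta\int g\big(h\delta(\psi^2-o_\delta)_+\big).\tag{10}$$

Letting $\delta\to0$ gives $\sigma\le h$. The ratio $\sigma/h$ is nonincreasing in $h$, because $\phi(ht)/h$ is. Blocks made of the rows of $f$ give $\sigma\le3\phi(\sqrt2h)$, which is $o(h)$ as $h\to\infty$. Hence there is a finite $h_c\ge0$ such that $\sigma=h$ below $h_c$ and $\sigma<h$ above it.

*Proof of* iii). Suppose $\kappa=0$. A sharp edge costs $\phi(h)$ per unit length if $\nu=(1,0)$, and $\phi(\sqrt2h)/\sqrt2$ if $\nu_1=\nu_2$. Both are less than $h$, so $h_c=0$.

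Suppose $\Gamma=\infty$, and choose a profile with $\psi^2\ge2$ on an interval of length $1/4$. For small $\delta$, (10) gives

$$\sigma\le h+Ch\delta^2-\frac{g(h\delta)}{4\delta}.$$

Since $\limsup_{t\to0}g(t)/t^3=\infty$, the right side is less than $h$ for a suitable $\delta$. Again $h_c=0$.

Suppose now that $\kappa>0$ and $\Gamma<\infty$. By (9), blocks of height tending to infinity satisfy

$$E\ge(\Lambda-o(1))\sum r^3,\qquad \Lambda:=\frac{\kappa^2}{C_*h^2}.\tag{11}$$

If $\Lambda>\Gamma$, then (3) gives $R(v)\ge hL$ for all sufficiently high blocks, so $\sigma=h$. This is the lower bound on $h_c$.

Finally, if $g(t)\sim ct^3$, then (10) becomes

$$\sigma\le h+h\delta^2\Big(2\kappa^2\int\psi'^2-ch^2\int\psi^6+o(1)\Big).$$

The function $\psi=(\pi\cosh t)^{-1/2}$ is a limit of profiles in $H^1(\mathbb R)$, and it has $\int\psi'^2=1/8$ and $\int\psi^6=1/(2\pi^2)$. Hence $\sigma<h$ whenever $2ch^2>\pi^2\kappa^2$.

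*Proof of* i). By iii), $\kappa>0$ and $\Gamma<\infty$. Let $v$ be the block associated with a minimizer $u$ by Lemma 2.1, and choose $s>1$ with $sh<h_c$. Since $sv$ is a block of contrast $sh$, we have $R(sv)\ge shL-o(N)$. By (3), this means

$$\sum g(sr)\le sE+o(N).$$

Choose $a\in(0,1)$ with $\Gamma a^2\le\Lambda/3$, and then $\beta\in(0,1)$ with $\beta a+(1-\beta)s=1$. By convexity of $g$ and (11),

$$\sum g(r)\le\beta\Gamma a^3\sum r^3+(1-\beta)\sum g(sr)\le\Big(1-\frac{\beta a}2\Big)E+o(N).$$

Thus $R(u)\ge hL_N+\frac{\beta a}2E-o(N)$.

On the other hand, Lemma 2.3 with $\delta=\lambda^{1/3}$ provides, for small $\lambda$ and large $N$, an image $z$ with

$$\sum|\nabla z|+\frac\lambda2\|z-f\|^2\le(h+C\lambda^{2/3})L_N.\tag{12}$$

Since $J(u)\le J(z)$, we obtain $E+\lambda\|u-f\|^2\le C\lambda^{2/3}N$. Using (11) again,

$$\sum r^2\le\Big(\sum r\sum r^3\Big)^{1/2}\le C\lambda^{1/3}N,\qquad \|u-f\|^2\le C\lambda^{-1/3}N.\tag{13}$$

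For the reverse inequalities, write in each row

$$h=v(m_j,j)+D_1v(m_j,j)+\big(h-v(m_j+1,j)\big).$$

Let $\|\cdot\|_j$ be the $\ell^2$ norm on that row. Telescoping $v^2$ from the left and $(h-v)^2$ from the right shows that the squares of the first and third terms are each at most $2\|v-f\|_j\|D_1v\|_j$. Squaring the identity and summing over the rows gives

$$(N-1)h^2\le12\|u-f\|\Big(\sum r^2\Big)^{1/2}+3\sum r^2.$$

For small $\lambda$, (13) lets us absorb the last term, so $\|u-f\|^2\sum r^2\ge N^2/C$. Both estimates in (13) are therefore sharp up to constants. Lemma 2.1 with $\Phi(t)=t^2$ completes the proof of i).

*Proof of* ii). Let $d=h-\sigma>0$. By Lemmas 2.1 and 2.2, for small $\lambda$ and large $N$ the associated block satisfies $R(v)\le(h-d/2)L$ and $\sum r\le C_1L$. By (3), $\sum g(r)\ge dL/2$.

Choose $\theta>0$ with $C_1g(\theta)/\theta\le d/4$. Considering the cases $t\le\theta$ and $t>\theta$ separately, we see that $g(t)\le tg(\theta)/\theta+t^2/\theta$. It follows that $\sum r^2\ge\theta dL/4$, and hence $W(u)\le C$. ∎

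**Remark 1.** For $\phi_2,\phi_3,\phi_4$, the critical contrast is zero in every direction. For $\phi_1$,

$$\sqrt{2/C_*}\;\kappa(\nu)\le h_c\le\pi\kappa(\nu).$$

Thus, at small contrast $h$, the edges that keep a bounded width under $\phi_1$ are those within an angle of order $h$ of the three exceptional directions.

In case i), any lower bound $\theta$ on the nonzero gradients of $u$ satisfies $\theta\sum|\nabla u|\le\sum|\nabla u|^2$, so $\theta\le C\lambda^{1/3}$. The threshold in [3, Theorem 3.2] therefore cannot be made independent of $\lambda$ and $N$.

**Remark 2.** For total variation, $R(v)=hL+E$, and the argument from (12) onward applies to every $h$ and every direction with $\kappa>0$. In our large-grid setting, this extends the scaling found in [1] from one diagonal to all such directions. Below $h_c$, concavity improves neither the cost of the edge nor the order of its width.

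### 4.2. The profile of a faint edge

When $h_c=0$, faint edges survive, but they need not be sharp. Let $S(t)=1/(1+e^{-t})$. The following result is proved in Appendix B.

**Theorem 4.2.** *Let (H1)–(H2) hold, let $\kappa>0$, and suppose that $g(t)/t^2\to c\in(0,\infty)$ as $t\to0$. Then*

$$\sigma(h,\nu)=h-\frac{c^2}{24\kappa^2}h^3+o(h^3)\qquad\text{as }h\to0.$$

*Moreover, for every $\eta>0$ there is $h_0>0$ with the following property. If $0<h<h_0$, $0<\lambda<h_0h^2$ and $N\ge N_0(h,\lambda,\eta)$, then every global minimizer of $J$ satisfies*

$$\Big|hW(u)-\frac{12\kappa^2}c\Big|\le\eta,$$

*and for all but at most $\eta N$ rows $j$ there is $t_j$ such that*

$$\max_{1\le i\le N}\Big|\frac{u_{i,j}}h-S\Big(\frac{ch}{2\kappa^2}\,\nu_1(i-t_j)\Big)\Big|\le\eta.$$

For example, take $\phi_3$ and $\nu=(1,-1)/\sqrt2$, so that $c=1/2$ and $\kappa^2=1/8$. In this regime a faint edge is restored with a width of about $3/h$ pixels, where $h$ is measured in units of $\alpha$.

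## 5. Behavior of the dual algorithm

Global minimizers are hard to compute, so one might hope that a descent method started at the sharp datum keeps the edge. The half-linear algorithm [3, Algorithm 1] is

$$\omega^{k+1}=\phi'(|\nabla u^k|),\qquad u^{k+1}=\arg\min_u\Big\{\sum\omega^{k+1}|\nabla u|+\frac\lambda2\|u-f\|^2\Big\}.$$

Its dual variable marks edges by falling below $1$. We measure its response per unit length by $L_N^{-1}\sum(1-\omega)$.

**Theorem 5.1.** *Let (H1)–(H2) hold, with $\Gamma<\infty$, $\kappa>0$ and $0<h\le\kappa/(4\sqrt{C_*\Gamma})$. For small $\lambda$ and large $N$, every initial image with values in $[0,h]$, including $u^0=f$, yields*

$$\frac1{W(u^k)}+\frac1{L_N}\sum(1-\omega^{k+1})\le C\big(2^{-k/2}+\lambda^{1/3}\big)\qquad\text{for all }k\ge1.$$

*At every fixed point of the algorithm, the left side is at most $C\lambda^{1/3}$.*

*Proof.* By induction and Lemma 2.1, each $u^k$ with $k\ge1$ is a restoration. Put $r_k=|\nabla u^k|$ and $X_k=L_N^{-1}\sum r_k^3$. Lemma 2.1 gives $\sum r_k\le CN$ and $X_1\le C$. Together with (11), it also gives

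$$\frac1{L_N}\sum r_k\ge h+\Lambda X_k-o(1)$$

as $N\to\infty$, uniformly in $k$.

The assumption on $h$ means $\Lambda\ge16\Gamma$. By convexity, $g'(t)\le g(2t)/t\le8\Gamma t^2$, and so

$$0\le1-\omega^{k+1}\le\tfrac12\Lambda r_k^2.\tag{14}$$

Comparing $u^{k+1}$ with the image $z$ in (12), we get $\sum\omega^{k+1}r_{k+1}\le(h+C\lambda^{2/3})L_N$. For large $N$, Young's inequality now yields

$$\Lambda X_{k+1}\le C\lambda^{2/3}+\frac\Lambda{2L_N}\sum r_k^2r_{k+1}\le C\lambda^{2/3}+\frac\Lambda3X_k+\frac\Lambda6X_{k+1}.$$

Hence $X_{k+1}\le\frac25X_k+C\lambda^{2/3}$, and $X_k\le C(2^{-k}+\lambda^{2/3})$. The first claim follows from $\sum r_k^2\le(\sum r_k\sum r_k^3)^{1/2}$ and (14).

A fixed point has values in $[0,h]$ by truncation. Start the algorithm there and let $k\to\infty$. ∎

## 6. Conclusions

For a straight edge with $\kappa>0$, concavity competes with a smoothing effect created by the forward differences. Their balance at low contrast changes at the exponent $3$ in $t-\phi(t)$, and $\phi_1$ lies exactly at that exponent. This gives a precise form to the difference between $\phi_1$ and the other potentials that was observed in [3].

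We have determined $h_c$ for $\phi_1$ only up to an absolute factor. The upper bound $\pi\kappa$ is not always exact: for $\nu=(1,-1)/\sqrt2$, a sharp edge costs $\sqrt2\,\phi_1(h)$, which gives $h_c\le1<\pi\kappa$. The exact value of $h_c$, the width at $h=h_c$, and the extension to curved or noisy edges remain open.

## Appendix A. Proofs of Lemmas 2.1–2.3

**A gluing construction.** Let $0\le u\le h$ with $\|u-f\|^2=O(N)$. The squares $\{k,\dots,N+1-k\}^2$, for $2\le k\le\sqrt N$, have disjoint boundaries. One of them, say $Q$, therefore satisfies $\sum_{\partial Q}(u-f)^2=O(\sqrt N)$, and so $\sum_{\partial Q}|u-f|=O(N^{3/4})$.

Set $v=u$ on $Q$ and $v=f$ on the rest of $\mathbb Z\times\{1,\dots,N\}$. Rows $1$ and $N$ are sharp steps, so $v$ extends to a block with period $(m_N-m_1,N-1)$.

Let $Q'$ consist of the pixels of $Q$ whose two forward neighbors lie in $Q$. On $Q'$ we have $\nabla v=\nabla u$. Outside $Q'$, the difference $\nabla v-\nabla f$ involves only values of $u-f$ on $\partial Q$. Since $|\nu_2|\le\nu_1$, only $O(\sqrt N)$ pixels of the strip outside $Q'$ have $\nabla f\ne0$. Hence

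$$\sum_{x\notin Q'}|\nabla v|=O(N^{3/4}).\tag{15}$$

*Proof of Lemma 2.1.* Both functionals in the definition of a restoration have the form $\sum\phi_x(|\nabla u|)+\frac\lambda2\|u-f\|^2$. Here $\phi_x$ is increasing, and $\phi'(\sqrt2h)\,t\le\phi_x(t)\le t$ on $[0,\sqrt2h]$. Truncation shows that $0\le u\le h$. Comparison with $f$ gives

$$\phi'(\sqrt2h)\sum|\nabla u|+\frac\lambda2\|u-f\|^2\le3hN.$$

Thus the gluing construction applies, and it does not increase the fidelity term. Comparing $u$ with $v|_\Omega$ and using (15), we obtain $\sum_{\Omega\setminus Q'}|\nabla u|=O(N^{3/4})$. This proves the assertion about $\Phi$.

In a row that meets $Q$, the maximum of $|u-v|$ is at most the sum of $|\nabla u|+|\nabla v|$ over the pixels of that row outside $Q'$. There are only $O(\sqrt N)$ other rows, and each contributes at most $h$. ∎

*Proof of Lemma 2.2.* By (15), $R(v)\le R(u_N)+o(N)$. This proves the first assertion and, applied to minimizers, the lower bound in the second.

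For the upper bound, take a block $v$ of period $(m,n)$, translated so that row $0$ is $h\mathbf 1_{i>0}$. With $j_k=1+kn$, define

$$u(i,j_k+s)=v(i-m_{j_k},s),\qquad 0\le s<n.$$

We have $|m_{j_{k+1}}-m_{j_k}-m|\le2$, and $\phi$ is $1$-Lipschitz. Each group of $n$ rows therefore contributes at most $R(v)+2h$ to $R(u)$. Also, $u=f$ outside a band whose width is independent of $N$. Hence

$$\limsup_{N\to\infty}\frac{\min J}{L_N}\le\frac{\nu_1}n\big(R(v)+2h\big)+C_v\lambda.$$

Let $\lambda\to0$, and then let $v$ run through blocks that realize $\sigma$ in the limit. ∎

*Proof of Lemma 2.3.* The fidelity bound holds because $z=f$ outside a band of width $C/\delta$. For fixed $\delta$, the other sums may be taken over $\mathbb Z\times\{1,\dots,N\}$, with an error $O(1)$. Telescoping gives $\sum\nu\cdot\nabla z=hL_N+O(1)$.

With $t=\delta\nu\cdot(x-\bar x)$, put

$$A_l(t)=\int_0^1\psi^2(t+s\delta\nu_l)\,ds,\qquad A=\nu_1^2A_1+\nu_2^2A_2.$$

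Then $\nabla z=h\delta(\nu_1A_1,\nu_2A_2)$. Its normal component is $h\delta A\ge0$, and its tangential component is $h\delta\nu_1\nu_2(A_2-A_1)$. Therefore

$$|\nabla z|-\nu\cdot\nabla z\le h\delta^3G_\delta(t),\qquad G_\delta=\frac{\nu_1^2\nu_2^2(A_1-A_2)^2}{2\delta^2A},$$

with $G_\delta=0$ where $A=0$.

The triangle inequality in $L^2(0,1)$ gives $|\sqrt{A_1}-\sqrt{A_2}|\le C\delta$, so $G_\delta$ is uniformly bounded. It vanishes at distance greater than $\delta$ from the support of $\psi$. By Taylor's formula, it converges to $2\kappa^2\psi'^2$ uniformly on compact subsets of $\{\psi>0\}$.

Along a row, $t$ runs through a progression of step $\delta\nu_1$. Consequently $\delta\nu_1\sum_iG_\delta\to2\kappa^2\int\psi'^2$, uniformly in the row. This gives the first estimate.

For the second, note that $A(t)\ge\psi^2(t')-C\delta$ whenever $|t-t'|\le\delta$. Use $|\nabla z|\ge h\delta A$ and the monotonicity of $g$, and compare each row sum with the integral. ∎

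## Appendix B. Proof of Theorem 4.2

Put $\delta=ch/(2\kappa^2)$. Constants now depend only on $\phi$ and $\nu$. Consider any sequence with $h\to0$ and $\lambda=o(h^2)$.

**Step 1. Upper bound and a priori estimates.** The function $\psi=\sqrt{S'}$ is an $H^1$ limit of profiles, with $\int\psi'^2=1/12$ and $\int\psi^4=1/6$. Since $ch=2\kappa^2\delta$ and $\lambda h^2/\delta=o(h\delta^2)$, Lemma 2.3 gives

$$\limsup_{N\to\infty}\frac{\min J}{hL_N}\le1-\frac{\kappa^2\delta^2}6+o(\delta^2).\tag{16}$$

If the assertions about minimizers failed for some $\eta$, they would fail along such a sequence for arbitrarily large $N$. It therefore suffices to prove them with errors $o(1)$, taking $N$ as large as we wish at each term. We take $N$ so large that (16) holds without the upper limit, and that the errors in Lemma 2.1 for $\Phi(t)=t,\ t^2,\ \phi(t)$ are at most $h^4N$. We also require $|L-L_N|\le h^4N$.

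Let $u$ be a minimizer, and write its block as $hv$. Thus $v$ has contrast $1$, and $r,E$ refer to $v$. Since $r\le\sqrt2$, (3) and (16) give

$$\frac{R(hv)}h-L=E-2\kappa^2\delta(1+o(1))\sum r^2\le-\frac{\kappa^2\delta^2L}6+o(\delta^2L).\tag{17}$$

Lemma 2.1 gives $\sum r\le CL$. By (17) and (9), $E\le C\delta\sum r^2\le C\delta\sqrt{LE}$. Therefore

$$E+\sum r^3\le C\delta^2L,\qquad \sum r^2\le C\delta L.\tag{18}$$

Use the notation of Section 3 with $\varepsilon=\delta^{1/5}$. By Jensen's inequality, the bounds on the powers of $r$ also hold for $\rho$. From (4) and (5),

$$\kappa^2B^2\le2E+o(\delta^2L),\qquad \sum|\nabla\rho|+\sum|\xi|\le C\delta L,\qquad \sum\rho|\xi|\le C\delta^2L.\tag{19}$$

**Step 2. Removing the convolution.** Let $\Delta_l$ be the centered second difference in direction $l$, and let $a=(2\cosh\varepsilon-2)^{-1}\le\varepsilon^{-2}$. Then $(I-a\Delta_1)(I-a\Delta_2)K$ is the unit mass at the origin. Hence $r=(I-a\Delta_1)(I-a\Delta_2)\rho$, and

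$$\sum|r-\rho|\le C\varepsilon^{-4}\sum|\nabla\rho|=o(L).$$

Together with $\sum|r-\rho|^3\le C\delta^2L$, this gives $\sum(r-\rho)^2=o(\delta L)$. Thus

$$\sum r^2=\sum\rho^2+o(\delta L).\tag{20}$$

Also, $\sum_x(v(x)-v(x-y))^2\le(|y_1|+|y_2|)^2\sum r^2$. Averaging in $y$ against $K$ gives

$$\sum(v-\tilde v)^2\le C\varepsilon^{-2}\delta L=o(L).\tag{21}$$

**Step 3. Completing the square.** Set

$$p(x)=1-2\tilde v(x+e_1),\qquad \mathcal D=\|b_1/\mu_1-\delta p\|_\rho^2.$$

Summation by parts, (19) and (20) give

$$\sum pD_1\rho=2\sum\rho D_1\tilde v=2\mu_1\sum r^2+o(\delta L).$$

In each row, $\sum_ip^2D_1\tilde v$ differs from $\int_0^1(1-2s)^2ds=1/3$ by at most $C\sum_i(D_1\tilde v)^2$. A period contains $\mu_1L$ rows, and $|D_1\tilde v|\le\rho$. Using $\mu_1\rho=D_1\tilde v-\xi_1$, we obtain $\|p\|_\rho^2=L/3+O(\delta L)$. Consequently

$$0\le\mathcal D=B^2-4\delta\sum r^2+\frac{\delta^2L}3+o(\delta^2L).\tag{22}$$

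By (17)–(19), the right side is at most $o(\delta^2L)$. Hence $\mathcal D=o(\delta^2L)$. The triangle inequality gives $B^2=\delta^2L/3+o(\delta^2L)$. Then (22), (17) and (19) yield

$$\sum r^2=\frac{\delta L}6(1+o(1)),\qquad E=\frac{\kappa^2\delta^2L}6(1+o(1)).$$

In particular, by (7), equality holds asymptotically in (4). Moreover,

$$W(u)\sim\frac6\delta=\frac{12\kappa^2}{ch},\qquad \frac{R(u)}{L_N}=h-\frac{c^2h^3}{24\kappa^2}+o(h^3).$$

The upper bound for $\sigma$ follows from (16) and Lemma 2.2. For the lower bound, use Lemma 2.2 to choose $\lambda=o(h^2)$ so small that $\min J/L_N\le\sigma+h^4$ for large $N$, and apply the last formula.

**Step 4. The profile.** Let $Y=\rho-\delta\tilde v(1-\tilde v)$. A direct computation gives

$$D_1Y=\mu_1\rho\,(b_1/\mu_1-\delta p)-\delta p\,\xi_1-\delta(D_1\tilde v)^2.$$

Thus $\sum|D_1Y|\le C\sqrt{L\mathcal D}+C\delta^2L=o(\delta L)$. In each row, $Y$ tends to zero at both ends. By Markov's inequality, (19), (21) and Lemma 2.1, all but $o(N)$ rows satisfy, uniformly,

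$$\sup_i|Y|=o(\delta),\qquad \sum_i|\xi_1|=o(1),\qquad \max_{1\le i\le N}|u/h-\tilde v|=o(1).$$

In such a row, the values $y_i=\tilde v(i,j)$ satisfy

$$y_{i+1}-y_i=\mu_1\delta\,y_i(1-y_i)+\mu_1Y+\xi_1.$$

Choose an integer $t_j$ with $y_{t_j}\le\frac12<y_{t_j+1}$. The recursion shows that $y_{t_j}=\frac12+o(1)$.

Since $S'=S(1-S)$ and $\mu\to\nu$, the sequence $S(\delta\nu_1(i-t_j))$ satisfies the same logistic recursion with an error $o(\delta)$ per step. For fixed $T$, the errors in both recursions sum to $o(1)$ over $|i-t_j|\le T/\delta$. The discrete Gronwall inequality, applied forward and backward, gives

$$y_i-S(\delta\nu_1(i-t_j))=o(1)$$

uniformly on this range.

Finally, $0\le y_i\le1$ and $y_{i+1}-y_i=\mu_1\rho+\xi_1\ge\xi_1$, so $y$ is nondecreasing up to a total error $o(1)$. Letting $T\to\infty$ extends the estimate to the whole row, which completes the proof. ∎
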